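# On the decidability boundary for probabilistic planning with short, reliable plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Madani, Hanks and Condon showed that, in probabilistic planning without observations, no algorithm can distinguish problems that have a very reliable plan from problems in which every plan is very likely to fail. This paper determines how far that result can be strengthened by requiring the reliable plans to be short.

Fix a function $B$ and a constant $0<\varepsilon<1$. A finite-state unobservable planning problem is promised to satisfy one of two conditions: for all large $k$, some plan of length at most $B(k)$ fails with probability at most $2^{-k}$; or no plan succeeds with probability above $\varepsilon$. We prove that telling the two apart is undecidable if and only if $B(k)$ is eventually at least $k^2$ times a fixed iterate of the logarithm of $k$. For every other $B$ the problem is in PSPACE. Thus the budget $k^2\log\log\log k$ is undecidable, while $k^2\log^*k$ is decidable. The main step is a lower bound on plan length for every probabilistic automaton that the Markov monoid algorithm rejects.

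*Keywords:* Probabilistic planning; Undecidability; Probabilistic automata; Plan length; Value 1 problem; Markov monoid

## 1. Introduction

An agent that has unreliable actions and no sensors must commit to a sequence of actions in advance. It can seldom be sure of reaching its goal, but it can often gain reliability by acting for longer. An action that works half the time and can safely be repeated yields failure probability $2^{-k}$ in $k$ steps. If each attempt must itself be prepared by $k$ repetitions of another action, about $k^2$ steps are used.

Madani, Hanks and Condon [9], building on Condon and Lipton [1], proved that the best achievable success probability cannot even be approximated. Their reduction relies on a test that very rarely reaches a verdict, and its successful plans are extremely long. One might therefore hope that the problem becomes decidable when only domains in which reliability is cheap need to be recognized.

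We determine how cheap it has to be. The input consists of

- a finite set of states, with a start state and a set of goal states, and
- a finite set of actions, each an explicitly given stochastic matrix.

A *budget* $B$, fixed in advance, allows $B(k)$ steps for reaching failure probability $2^{-k}$. An algorithm must accept the inputs that meet the budget for all large $k$. It must reject those in which no plan of any length succeeds with probability above $\varepsilon$. Nothing is required of it on other inputs.

Our main result, Theorem 2.2, settles the decidability of this problem for every budget. Table 1 gives examples.

| Budget $B(k)$ | Status | Section |
|---|---|---|
| $2^k$, $\ k^3$, $\ k^2\log k$ | undecidable | 3 |
| $k^2\log\cdots\log k$, with any fixed number of logarithms | undecidable | 3 |
| $k^2\log^*k$, $\ k^2$, $\ k$ | PSPACE-complete | 4 |

*Table 1. Summary of results for the promise problem.*

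The undecidability half comes from iterating a simple voting construction. The decidability half is the main contribution. Its algorithm is the existing Markov monoid algorithm of Fijalkow, Gimbert and Oualhadj [3,4], which looks only at which transitions have positive probability. What is new is a lower bound: whenever that algorithm rejects, reliable plans need more than $k^2$ steps, by at least an iterated logarithm. The bound assumes nothing about the structure of the automaton or the form of the plans.

Section 2 gives the definitions and the main theorem. Section 3 proves undecidability. Section 4 proves the lower bound, with one combinatorial lemma deferred to Appendix A. Section 5 discusses related work.

## 2. Problem definitions

Logarithms are to base 2 unless a base is shown. We write $\log^{(d)}$ and $\exp^{(d)}$ for the $d$-fold iterates of $\log x$ and $2^x$. The number of logarithms needed to bring $k$ to at most 1 is $\log^*k$.

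A function from positive integers to positive integers is *tame* if it is bounded by $\exp^{(d)}$ for some $d$. Tame functions include the constants and are closed under sums, products, exponentiation and composition.

### 2.1. Probabilistic planning and probabilistic finite automata

As in [9], we identify an unobservable planning problem with a probabilistic finite automaton (PFA) $\mathcal A=(Q,\Sigma,\{M_a\},q_0,G)$. Here $Q$ is a set of $n$ states, each action $a$ in the finite set $\Sigma$ has a rational stochastic matrix $M_a$, the start state is $q_0$, and $G\subseteq Q$ is the goal set.

A *plan* is a string $w\in\Sigma^*$. It succeeds if the state after its last action lies in $G$. We write $\operatorname{fail}(w)$ for its failure probability and $\operatorname{val}(\mathcal A)$ for the supremum of the success probabilities.

### 2.2. Length budgets

Define
$$L_{\mathcal A}(k)=\min\{|w|:\operatorname{fail}(w)\le 2^{-k}\},$$
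with $\min\emptyset=\infty$. Fix any function $B$ from positive integers to reals, and any $0<\varepsilon<1$.

**Problem 2.1.** $\mathrm{GAP}(B,\varepsilon)$ asks which of the following holds for a given PFA $\mathcal A$, under the promise that one of them does:

1. $L_{\mathcal A}(k)\le B(k)$ for all sufficiently large $k$;
2. $\operatorname{val}(\mathcal A)\le\varepsilon$.

**Theorem 2.2.**

(a) *If there is a $d\ge1$ such that $B(k)\ge k^2\log^{(d)}k$ for all large $k$, then $\mathrm{GAP}(B,\varepsilon)$ is undecidable.*

(b) *Otherwise $\mathrm{GAP}(B,\varepsilon)$ is in PSPACE. It is then PSPACE-complete provided $B(k)\to\infty$.*

### 2.3. The Markov monoid

Relations on $Q$ are composed from left to right, and $XU$ is the image of the set $X$ under the relation $U$. The *support* of a string relates $i$ to $j$ if the string leads from $i$ to $j$ with positive probability.

Suppose $U$ is idempotent, that is, $UU=U$. A state $j$ is *recurrent* if $(j,l)\in U$ implies $(l,j)\in U$. Put
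$$U^\sharp=\{(i,j)\in U: j\text{ is recurrent}\}.$$

The *Markov monoid* $\mathcal M$ is the smallest set of relations that contains the supports of all strings and is closed under composition and under $U\mapsto U^\sharp$ for idempotent $U$. Every state has a nonempty image under every element of $\mathcal M$. A *witness* is an element $U\in\mathcal M$ with $q_0U\subseteq G$.

**Theorem 2.3** [3,4]. *A PFA with a witness has value 1. Whether a PFA has a witness can be decided in polynomial space.*

A PFA can have value 1 without having a witness.

## 3. Undecidability results for nearly quadratic budgets

### 3.1. Properties of the reduction

We start from the known gap theorem.

**Theorem 3.1** ([1]; [9, Corollary 3.4]). *For each fixed $0<\varepsilon\le1/4$, no algorithm distinguishes PFAs having a plan with success probability above $1-\varepsilon$ from PFAs of value at most $\varepsilon$.*

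**Theorem 3.2.** *For each $d\ge1$ there is a computable transformation $\mathcal A\mapsto\widehat{\mathcal A}$ of PFAs with the following properties:*

1. *if $\operatorname{val}(\mathcal A)\le\varepsilon\le1/4$, then $\operatorname{val}(\widehat{\mathcal A})\le\varepsilon$;*
2. *if some plan for $\mathcal A$ fails with probability at most $1/4$, then $L_{\widehat{\mathcal A}}(k)\le k^2\log^{(d)}k$ for all large $k$.*

These two theorems, applied with $\min(\varepsilon,1/4)$, give Theorem 2.2(a).

### 3.2. Details of the reduction

We iterate a vote that requires unanimity. This kind of vote goes back to Freivalds [5] and underlies the reduction in [1,9].

Given $\mathcal A$, define $\mathcal A'$ by adding two actions, $\mathsf{next}$ and $\mathsf{close}$, and two absorbing states, *win* and *lose*. The only goal state is *win*. On the old actions, $\mathcal A'$ simulates a *trial* of $\mathcal A$. Either new action ends the trial, notes whether it succeeded, and restarts $\mathcal A$ at $q_0$.

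The action $\mathsf{close}$ also ends the current *round* of trials. If all trials of the round succeeded, $\mathcal A'$ moves to *win*. If all failed, it moves to *lose*. Otherwise a new round begins. This needs only finitely many states.

**Lemma 3.3.** *If $\operatorname{val}(\mathcal A)\le\varepsilon\le1/2$, then $\operatorname{val}(\mathcal A')\le\varepsilon$. If a plan $w$ for $\mathcal A$ fails with probability at most $\delta<1$, then for all $m,R\ge1$ some plan for $\mathcal A'$ of length $mR(|w|+1)$ fails with probability at most*
$$\Big(\frac{\delta}{1-\delta}\Big)^m+\big(1-(1-\delta)^m\big)^R. \tag{1}$$

**Proof.** Suppose the trials of a round have success probabilities $\pi_i\le\varepsilon$. There is at least one trial, so $\prod\pi_i\le\frac{\varepsilon}{1-\varepsilon}\prod(1-\pi_i)$. Summing over rounds gives $\Pr(\textit{win})\le\frac{\varepsilon}{1-\varepsilon}\Pr(\textit{lose})$, and hence $\Pr(\textit{win})\le\varepsilon$.

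For the second claim, play $R$ rounds, each with $m$ trials of $w$. The same comparison bounds $\Pr(\textit{lose})$ by the first term of (1). The second term bounds the probability that no round is unanimous. □

**Proof of Theorem 3.2.** Apply the construction $d+3$ times. Property 1 follows from Lemma 3.3.

For property 2, put $\omega_{\mathcal A}(k)=(L_{\mathcal A}(k)+1)/k^2$. In the first application take $\delta=1/4$, $m=k$ and $R=k2^{k+1}$. Then (1) is at most $3^{-k}+e^{-2k}\le2^{-k}$, so $\omega_{\mathcal A'}(k)=O(2^k)$.

Now let $\mathcal C$ be any PFA of value 1. For large $k$ put
$$\kappa=2\lceil\log k\rceil,\qquad \delta=2^{-\kappa},\qquad m=R=\lceil2(k+1)/\kappa\rceil.$$
Then $m\le3k/\kappa\le2^{\kappa/2}$, so both $\delta/(1-\delta)$ and $m\delta$ are at most $2^{-\kappa/2}$. Hence (1) is at most $2\cdot2^{-\kappa m/2}\le2^{-k}$. Using a shortest $w$, the plan has length $m^2(L_{\mathcal C}(\kappa)+1)$. Therefore
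$$\omega_{\mathcal C'}(k)\le10\,\omega_{\mathcal C}(2\lceil\log k\rceil).$$

Two applications in all give $\omega(k)=O(k^2)$, and $j+2$ applications give $\omega(k)=O((\log^{(j)}k)^2)$. For $j=d+1$ this is $o(\log^{(d)}k)$. □

## 4. Decidability results for smaller budgets

**Theorem 4.1.** *If a PFA $\mathcal A$ has no witness, then there is a $d$, depending on $\mathcal A$, such that $L_{\mathcal A}(k)>k^2\log^{(d)}k$ for all large $k$.*

The upper bound in Theorem 2.2(b) follows. If an input in case 1 had no witness, then $B$ would satisfy the hypothesis of part (a). An input in case 2 has no witness, by Theorem 2.3. So it suffices to test for a witness.

Since witnesses depend only on supports, we also obtain the following.

**Corollary 4.2.** *Suppose $L_{\mathcal A}(k)\le k^2\log^*k$ for infinitely many $k$. Then every PFA obtained from $\mathcal A$ by changing the positive transition probabilities to other positive values has value 1.*

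Here is the idea of the proof. Assign to each state, at each time, the logarithm of the probability that the rest of the plan fails from there. A failing run must climb through about $k$ such levels, at bounded speed. We look for an element of $\mathcal M$ that blocks all these climbs, by induction on the number $r$ of states that occupy intermediate levels at one time.

If the induction hypothesis does not suffice, some group of $r$ states occurs twice, the second time at a higher level. We turn the intervening part of the plan into a loop whose repetition empties the group. The loop must block unwanted climbs while keeping a downward escape route. In a plan of length $T$, blocking raises the escape route by about $T/k$ levels, and we can afford about $k$. This explains the exponent 2. A finer count gives the iterated logarithm.

### 4.1. Levels, bands and boxes

Fix $\mathcal A$. Let $0<p\le1/2$ be a lower bound on its positive transition probabilities.

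A *gauge* on a string $a_1\cdots a_T$ is a sequence of nonnegative column vectors $f_0,\dots,f_T$, indexed by $Q$, with $f_{t-1}\ge M_{a_t}f_t$. A *system* is a finite list of gauges $f^1,f^2,\dots$ on the same string. Its *nodes* are the pairs $(c,i)$ of a gauge index and a state. The *level* of a node at time $t$ is
$$\psi_t(c,i)=\log_{1/p}f^c_t(i)\in[-\infty,\infty).$$
Transitions and relations act on nodes through the state coordinate. Multiplying a gauge by $p^y$ lowers its levels by $y$.

Levels have three properties.

- **(G1)** Along a transition of positive probability, the level rises by at most 1.
- **(G2)** At each step, every node has such a transition along which its level does not rise.
- **(G3)** A random run started at level at most $x$ has, at any fixed later time, level above $x+\eta$ with probability at most $p^\eta$.

The first two follow directly from $f_{t-1}\ge M_{a_t}f_t$. The third is Markov's inequality.

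A *band* is a nonempty bounded open interval of levels, and its *height* is its length. A *window* is a time interval $[s,t]$ with integers $s\le t$. Its *inner times* are the integers strictly between $s$ and $t$, and its support is that of $a_{s+1}\cdots a_t$.

A *box* is a window together with a band $J$. Its *length* is $t-s$ and its height is that of $J$. At each inner time, count the nodes with level in $J$. The maximum of these counts is the *width* of the box, and their sum is its *load*. Both are zero if there are no inner times.

A relation $U$ *respects* the box, or respects $J$ on $[s,t]$, if
$$\psi_s(v)\le\inf J\ \text{ and }\ v'\in vU\quad\Longrightarrow\quad\psi_t(v')<\sup J.$$
A relation that respects a sub-band of $J$ also respects $J$.

**Lemma 4.3.** *A box of height $b$ and load less than $b-1$ is respected by the support of its window.*

**Proof.** By (G1), a path that crosses the band upward lies in it at $b-1$ or more inner times. □

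**Proposition 4.4.** *For all $m\ge1$ and $r\ge0$ there is a tame function $E_{m,r}$ with the following property. In a system of at most $m$ gauges, let a box have width at most $r$, height $h\ge E_{m,r}(\lambda)$ and length at most $\lambda h^2$, where $\lambda$ is a positive integer. Then some element of $\mathcal M$ respects it.*

**Proof of Theorem 4.1.** Let a plan of length $T$ fail with probability at most $2^{-k}$. Put $c=\lceil\log(1/p)\rceil$ and $h=k/c$, so that $2^{-k}\le p^h$. Let $f_t(i)$ be $p^{-h}$ times the probability of failure from state $i$ at time $t$.

This is a gauge. The state $q_0$ has level at most 0 at time 0, and every state outside $G$ has level $h$ at time $T$. So any element of $\mathcal M$ that respects $(0,h)$ on $[0,T]$ is a witness. This box has width at most $n$. Since there is no witness, Proposition 4.4 shows that
$$k\ge c\,E_{1,n}(c^2\lambda)\quad\Longrightarrow\quad T>\lambda k^2.$$

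Choose $d$ with $cE_{1,n}(c^2\lambda)\le\exp^{(d)}(\lambda)$ for all $\lambda$, and take $\lambda=\lfloor\log^{(d)}k\rfloor$. For large $k$ we get $T>k^2\log^{(d+1)}k$. □

### 4.2. The induction on width

We prove Proposition 4.4 by induction on $r$, for all $m$ at once. For $r=0$, Lemma 4.3 allows $E_{m,0}=2$.

Now fix $r\ge1$ and $m$, and put $E=E_{3m+n,\,r-1}$. The next three lemmas concern systems of at most $m$ gauges. Throughout, $\lambda$, $\mu$, $\nu$ and $K$ are positive integers.

**Lemma 4.5.** *Let $b\ge E(\mu)$, and let a window have length at most $\mu b^2$. Take at most three disjoint bands, each of height at least $b$, that together contain at most $r-1$ nodes at each inner time. Then some $U\in\mathcal M$ respects all of them and is contained in the support of the window.*

**Proof.** Restrict the system to the window. For each band $J$, take a copy of the gauges with levels lowered by $\inf J$.

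For each state $i$, add one more gauge. At each time it equals 0 on the states reachable by starting the window in $i$, and $p^{-b}$ on all other states.

The new system has at most $3m+n$ gauges, and its band $(0,b)$ has width at most $r-1$. The induction hypothesis gives an element respecting this band. The copies force it to respect the given bands, and the last $n$ gauges force it to lie in the support. □

The next lemma provides the escape route. It is proved in Section 4.3.

**Lemma 4.6.** *There is a tame function $E'\ge E$ with the following property. Let $g\ge E'(\mu)$ and $3g\le x_0\le h-4g$, and let $[u,u']$ be a window of length at most $\mu g^2$. Let $X\subseteq Y$ be sets of nodes. Suppose that:*

1. *at each time in $[u,u']$, at most $r$ nodes lie in $(0,h)$, and at least one lies in $(3g,h-3g)$;*
2. *at both $u$ and $u'$, the nodes of level at most 0 form $X$, and the nodes of level below $h$ form $Y$;*
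3. *the nodes of $Y\setminus X$ have level at most $x_0$ at time $u$, and above $x_0+g$ at time $u'$.*

*Then for each $v\in Y\setminus X$ there is a $U_v\in\mathcal M$ with*
$$XU_v\subseteq X,\qquad YU_v\subseteq Y,\qquad vU_v\cap X\ne\emptyset. \tag{2}$$

**Lemma 4.7.** *Let $X\subseteq Y$, and suppose each $v\in Y\setminus X$ has a $U_v\in\mathcal M$ satisfying (2). Then $YZ\subseteq X$ for some $Z\in\mathcal M$.*

**Proof.** Among the $W\in\mathcal M$ with $XW\subseteq X$ and $YW\subseteq Y$, choose one that maximizes the number of $v\in Y$ for which $vW$ meets $X$. If some $v\in Y$ were not counted, we could pick $v'\in vW$, and $WU_{v'}$ would have a larger count. So every $v\in Y$ is counted.

Replace $W$ by an idempotent power, which has the same properties. Let $v\in YW^\sharp$. Then $v\in Y$, so $vW$ contains some $x\in X$. Since the state of $v$ is recurrent, $v\in xW\subseteq X$. Take $Z=W^\sharp$. □

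**Proof of Proposition 4.4, induction step.** Put
$$P=2\cdot3^{mn}+7,\qquad \mu=\lambda P^2,\qquad E_{m,r}(\lambda)=P\,E'(\mu).$$
We may assume that the box is $([0,T],(0,h))$. Let $g=h/P$, so that $g\ge E'(\mu)$ and $T\le\mu g^2$.

Let $X_0$ be the set of nodes of level at most 0 at time 0. We may assume it is nonempty. Define
$$\theta_t=\min_{U\in\mathcal M}\ \max_{v\in X_0U}\psi_t(v).$$
Then $\theta_0\le0$, and $\theta_t$ is always the level of some node at time $t$. We must show that $\theta_T<h$, so suppose otherwise.

Let $s^*$ be the first time at which $\theta\ge h-3g$. For each odd $j$ with $3\le j\le P-4$, let $s_j$ be the last time before $s^*$ at which $\theta\le jg$. Let $s'_j\le s^*$ be the first time after $s_j$ at which $\theta\ge(j+1)g$.

By the definition of $\theta$, no element of $\mathcal M$ respects $I_j=(jg,(j+1)g)$ on $[s_j,s'_j]$. Lemma 4.5 therefore gives an inner time $t_j$ of this window at which $I_j$ contains $r$ nodes. At that time the rest of $(0,h)$ is empty.

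These times increase with $j$. Indeed, if $j<j'$ then $\theta_{t_j}<(j+1)g\le j'g$, so $t_j\le s_{j'}<t_{j'}$. They all lie strictly between $s_3$ and $s^*$, and throughout that range $3g<\theta_t<h-3g$.

There are $3^{mn}+1$ indices $j$, but at most $3^{mn}$ pairs of nested sets of nodes. So two times $u=t_j<u'=t_{j'}$ have the same set $X$ of nodes of level at most 0 and the same set $Y$ of nodes of level below $h$. Since $j'\ge j+2$, Lemma 4.6 applies with $x_0=(j+1)g$. Lemma 4.7 then gives $Z\in\mathcal M$ with $YZ\subseteq X$.

Since $\theta_u<h$, some $U\in\mathcal M$ has $X_0U\subseteq Y$. Thus $X_0UZ\subseteq X$, and $\theta_u\le0$. This contradicts $\theta_u>3g$. □

### 4.3. Keeping an escape route

We divide the task of respecting a box among smaller boxes. Each has a *cost*, which will bound how much it raises the escape route. Define the tame functions
$$\beta(K)=\max(E(1),8K),\qquad D(K)=16rK\,\beta(K)^3\,\lceil1/p\rceil^{\beta(K)^2}.$$

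A *schedule* for a box $([s,t],J)$ is a nonempty sequence of boxes $([t_{l-1},t_l],J_l)$ whose windows run consecutively from $s$ to $t$, with $J_l\subseteq J$. Consecutive boxes must satisfy the *junction condition*:

> At time $t_l$, every node of level below $\sup J_l$ has level at most $\inf J_{l+1}$.

In addition, each box of the sequence is assigned one of three types. Write $b$ for its height.

- **Free**, of cost 0: its load is less than $b-1$.
- **Sparse**, of cost $1/K$: its load is at most $Kb$, and $b\ge D(K)$.
- **Dense**, of cost $2b$: for some $\nu$, its length is at most $\nu b^2$ and $b\ge E(\nu)$. Moreover, the enclosing band $J$ contains a node at each of its inner times.

**Lemma 4.8.** *For each $\rho\ge0$ there is a tame function $H_\rho$ with the following property. In any system, a box of width at most $\rho$, height $h\ge H_\rho(\lambda)$ and load $N\le\lambda h^2$ has a schedule of total cost at most $N/(\lambda h)$.*

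The proof is in Appendix A.

**Proof of Lemma 4.6.** Put $E'(\mu)=\max(E(\mu),H_r(r\mu))$.

For a band $J\subseteq(0,3g)$, let $J^+$ be its translate by $h-3g$. By hypothesis 1,
$$J\cup J^+\text{ contains at most }r-1\text{ nodes at each time in }[u,u']. \tag{3}$$

Double the system by adding a copy of the gauges with levels lowered by $h-3g$. Nodes in $J$ in the doubled system correspond to nodes in $J\cup J^+$ in the original. In the doubled system, the box $([u,u'],(0,g))$ has width at most $r$ and load at most $r\mu g^2$. By Lemma 4.8 it has a schedule of cost at most $g$. Below, loads refer to the doubled system, while nodes and levels refer to the original.

We process the boxes in order. On reaching a box $([s,t],J)$, let $x$ be $x_0$ plus the cost of the earlier boxes. We maintain an element $U\in\mathcal M$ and a node $v'\in vU$ such that, at time $s$:

- all nodes of $XU$ have level at most $\inf J$;
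- all nodes of $YU$ have level at most $\inf J^+$;
- $v'$ has level at most $x$.

Initially $U$ is the identity and $v'=v$.

Call $W\in\mathcal M$ *adequate* if it respects $J$ and $J^+$ on $[s,t]$, and $v'W$ contains a node whose level at time $t$ is at most $x$ plus the cost of the box. By the junction condition, replacing $U$ by $UW$ then preserves the invariant.

Suppose every box has an adequate element. Then at time $u'$ the set $XU$ lies below level $g$, the set $YU$ lies below $h$, and some node of $vU$ has level at most $x_0+g$. At that time every node of level at most $x_0+g$ belongs to $X$, so (2) holds.

It remains to treat a single box, of height $b$. We either find an adequate element or prove (2) directly.

*Free boxes.* The support of the window is adequate, by Lemma 4.3 and (G2).

*Sparse boxes.* Write $\beta=\beta(K)$. Choose $\lfloor b/\beta\rfloor\ge b/(2\beta)$ disjoint sub-bands of $J$ of height $\beta$. At least half of them have load at most $4K\beta\le\beta^2/2$. Call these the *candidates*.

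For a candidate $F$, cut the window at every inner time at which $F\cup F^+$ is empty. Call the pieces of length at least 2 the *episodes* of $F$. An episode of length $\ell$ contributes at least $\ell-1\ge\ell/2$ to the load. So the episodes of $F$ have total length at most $\beta^2$.

By (3) and Lemma 4.5, each episode has an element of $\mathcal M$, contained in its support, that respects $F$ and $F^+$. For each other piece use its support, which respects both bands by Lemma 4.3. Let $W_F$ be the product of these elements in order. Both bands are empty at the cuts, so $W_F$ respects $F$ and $F^+$ on $[s,t]$. Hence it respects $J$ and $J^+$. We show that some $W_F$ is adequate.

A step lies in an episode of $F$ only if $F\cup F^+$ is occupied at one of its two ends. Each step therefore lies in episodes of at most $2r$ candidates. A greedy choice gives
$$R\ \ge\ \frac{b}{4\beta}\cdot\frac1{2r\beta^2}\ \ge\ 2Kp^{-\beta^2}$$
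candidates whose episodes have no steps in common.

Generate a random run from $v'$ over $[s,t]$ as follows. Toss an independent coin for each step, with heads having probability $p$. When the run enters an episode of a chosen candidate, prescribe a positive-probability path through the episode that starts at the current node and whose endpoints are related by the episode's element. Such a path exists because that element lies in the support and has nonempty images.

While the run is on the prescribed path, it takes the next prescribed transition on heads. On tails it uses the transition distribution with mass $p$ removed from that transition, renormalized. At all other steps it moves in the ordinary way. The run has the correct distribution.

If all coins in the episodes of a chosen $F$ show heads, the run ends in $v'W_F$. These $R$ events are independent, and each has probability at least $p^{\beta^2}$. The probability that none occurs is at most $e^{-2K}<1/(2K)$.

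By (G3), the run ends at level at most $x+1/K$ with probability at least $1-2^{-1/K}\ge1/(2K)$. With positive probability it therefore ends at such a level and also in some $v'W_F$. That $W_F$ is adequate.

*Dense boxes.* Here $b\le g$, $x\ge3g$ and $x+2b\le x_0+g\le h-3g$. There are two cases.

First suppose that $(2g,x+b)$ contains a node at every inner time. That node lies outside the three disjoint bands
$$J,\qquad J^+,\qquad (x+b,x+2b),$$
so these contain at most $r-1$ nodes. Lemma 4.5 gives an element respecting all three, and it is adequate.

Now suppose that $(2g,x+b)$ is empty at some inner time $\tau$. Since the box is dense, $(0,g)\cup(h-3g,h-2g)$ contains a node at every inner time. That node lies outside the three disjoint bands
$$(g,2g),\qquad(h-2g,h-g),\qquad(x,x+b).$$
Lemma 4.5 gives an element $W_1$ respecting these on $[s,\tau]$. At time $\tau$, the set $XUW_1$ lies below $2g$ and $YUW_1$ lies below $h-g$. The nodes of $v'W_1$ lie below $x+b$, and therefore at level at most $2g$.

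By (3) and Lemma 4.5, some $W_2$ respects $(2g,3g)$ and $(h-g,h)$ on $[\tau,u']$. At time $u'$, both $XUW_1W_2$ and the nonempty set $v'W_1W_2$ lie below $3g$, and hence in $X$. The set $YUW_1W_2$ lies below $h$, and hence in $Y$. Thus $UW_1W_2$ satisfies (2). □

### 4.4. Complexity of the decidable cases

The following standard reduction completes the proof of Theorem 2.2.

**Proposition 4.9.** *If $B(k)\to\infty$, then $\mathrm{GAP}(B,\varepsilon)$ is PSPACE-hard.*

**Proof.** Deciding whether $m$ given deterministic automata accept a common string is PSPACE-complete [7]. Build a PFA with $R=m\lceil\ln(1/\varepsilon)\rceil$ stages, delimited by a new action. Each stage simulates one of the automata, chosen uniformly and independently. The goal is reached if every stage accepts.

A common string gives a plan that never fails, so case 1 holds. If there is no common string, every plan succeeds with probability at most $(1-1/m)^R\le\varepsilon$. □

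## 5. Summary and related work

For unobservable, goal-oriented planning, we have located the point at which a promise of short reliable plans removes the undecidability established in [9]:

- undecidability persists with budget $k^2\log^{(d)}k$, for every fixed $d$;
- every budget that does not eventually dominate one of these is handled by the Markov monoid algorithm.

Rote [11] gives the history of the undecidability proofs for PFA emptiness. The gap version is due to Condon and Lipton [1], using the technique of Freivalds [5]. Madani, Hanks and Condon [9] applied it to planning and Markov decision processes. Gimbert and Oualhadj [6] proved that it is undecidable whether a PFA has value 1.

Fijalkow, Gimbert and Oualhadj introduced the Markov monoid [3]. That paper and its extension with Kelmendi [4] show that witnesses characterize value 1 for leaktight automata, a structurally restricted class.

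The closest earlier work is by Fijalkow [2]. He proved that a witness exists exactly when success probability 1 is approached by a *polynomial sequence* of plans, built from concatenation and $k$-th powers, such as $(a^kb)^k$. He also proved undecidability for sequences of the form $(uv^k)^{2^k}$. These results separate plans by their form. Theorem 4.1 obtains a witness from arbitrary plans, using only their length and reliability. Theorem 2.2 shows that, measured by length, the boundary is at the exponent 2, well inside the polynomial range.

Related quadratic trade-offs occur in other models. Moore and Shannon [10] studied the recursive amplification of relay reliability, to which the iteration in Section 3 is analogous. Tay, Tsitsiklis and Win [12] proved lower bounds with error exponent near $\sqrt T$ for chains of $T$ detectors passing one bit, assuming bounded divergences. Wang [13] proved a square-root bound for approximate counting by branching programs of small width. His summation over levels suggested the averaging over bands in Appendix A.

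Our results concern the promise problem. We do not give an algorithm that decides whether an arbitrary PFA meets a budget. The lower bound also assumes that the agent receives no observations, as in the planning model of Kushmerick, Hanks and Weld [8]. Whether the same boundary holds under partial observability is left open.

## Appendix A. Construction of schedules

We prove Lemma 4.8 by induction on $\rho$. For $\rho=0$, take $H_0=2$; the box itself is free. For $\rho\ge1$ put
$$\nu=648\lambda,\qquad\alpha_0=18\max(E(\nu),H_{\rho-1}(\nu)),\qquad K=4\lambda\alpha_0,$$
and let $H_\rho(\lambda)=\max(12,3D(K))$. This function is tame.

Replacing a box in a sequence by a schedule for it preserves the junction conditions, since its band is replaced by sub-bands. Dense boxes also remain dense when the enclosing band is enlarged.

Divide the band $J$ into open thirds $J_{\rm lo},J_{\rm mid},J_{\rm hi}$. Cut the window at every inner time at which $J_{\rm mid}$ is empty. Consider one piece $[s,t]$. Let $N'$ be its load in $J$, and put $\alpha=N'/(\lambda h)\le h$.

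We construct a schedule for this piece of cost at most $\alpha$. Its first band will have infimum at least $\inf J_{\rm mid}$, and its last band will have supremum at most $\sup J_{\rm mid}$. Such schedules can be concatenated, because $J_{\rm mid}$ is empty at the cuts. The loads of the pieces sum to at most $N$, so the lemma follows.

**Case 1: $\alpha\le\alpha_0$.** Use the single box $([s,t],J_{\rm mid})$. If it is not free, then $N'\ge h/3-1\ge h/4$, so $\alpha\ge1/(4\lambda)\ge1/K$. Its load is at most $\lambda\alpha_0h\le Kh/3$, and its height is at least $D(K)$. It is therefore sparse, with cost $1/K\le\alpha$.

**Case 2: $\alpha>\alpha_0$.** Divide $J_{\rm mid}$ into $C=\lceil h/\alpha\rceil$ equal bands $F_1,\dots,F_C$, from lowest to highest. Each has height $3b$, where
$$b=\frac h{9C},\qquad\frac\alpha{18}\le b\le\frac\alpha9.$$
In particular, $b\ge\max(E(\nu),H_{\rho-1}(\nu))$.

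Call an inner time of the piece *$j$-full* if $F_j$ contains $\rho$ nodes. At such a time the rest of $J$ is empty. For each $j$ define four times:

- $u'_j$ is the first time that is $i$-full for some $i>j$, or $t$ if there is none;
- $u_j$ is the last time before $u'_j$ that is $i$-full for some $i<j$, or $s$ if there is none;
- $y_j$ and $z_j$ are the first and last $j$-full times strictly between $u_j$ and $u'_j$, and both equal $u_j$ if there are none.

Every full time strictly between $u_j$ and $u'_j$ is $j$-full. Hence the intervals $[y_j,z_j]$ of positive length are pairwise disjoint. They consist of inner times of the piece. There are at most $N'$ inner times, since $J_{\rm mid}$ is occupied at each. Thus $\sum_j(z_j-y_j)\le N'$.

The loads of the $F_j$ on the piece also sum to at most $N'$. We can therefore fix a $j$ for which both $z_j-y_j$ and the load of $F_j$ are at most
$$2N'/C\le2\lambda\alpha^2\le\nu b^2.$$

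Divide $F_j$ into thirds $F^1,F^2,F^3$, from lowest to highest, and form the sequence
$$([s,u_j],J_{\rm hi}),\quad([u_j,y_j],F^1),\quad([y_j,z_j],F^2),\quad([z_j,u'_j],F^3),\quad([u'_j,t],J_{\rm lo}).$$
Omit the first box if $u_j=s$, and the last if $u'_j=t$. The first and last bands are then as required.

The junction condition holds at $u_j$ because all nodes in $J$ then lie below $F_j$. It holds at $u'_j$ because they then lie above $F_j$. It holds at $y_j$ and $z_j$ because $\sup F^1=\inf F^2$ and $\sup F^2=\inf F^3$.

Finally, we bound the costs.

- The box with band $F^2$ is dense and costs $2b$.
- The boxes with bands $F^1$ and $F^3$ have no $j$-full inner times, so their width is at most $\rho-1$. Their loads are at most $\nu b^2$. By induction, each has a schedule of cost at most $b$.
- The boxes with bands $J_{\rm hi}$ and $J_{\rm lo}$ have width at most $\rho-1$, because $J_{\rm mid}$ is occupied. Their height is $h/3\ge b$, and their load is at most $N'\le\nu(h/3)^2$. By induction, each has a schedule of cost at most $3N'/(\nu h)=\alpha/216$.

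The total is at most $4b+\alpha/108<\alpha$. □
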